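# When Is the Logarithm in Inexact SARAH Necessary? Gradient Complexity as a Function of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact SARAH minimizes an expectation of convex $L$-smooth functions whose gradients have second moment at most $\sigma_*^2$ at a solution. If the expectation is strongly convex with condition number $\kappa$, the method reduces the squared gradient norm from $\Gamma\epsilon$ to $\epsilon$ with $O((\kappa+\sigma_*^2/\epsilon)\log\Gamma)$ stochastic gradients. We study when the product $\kappa\log\Gamma$ is necessary. We count only gradient evaluations, allow samples to be revisited, and require success with probability $3/4$. For $\kappa\ge6$ and $\Gamma\ge4$, we prove that every randomized method needs $\Omega(\kappa\min\{d/\log 2d,\log\Gamma\})$ evaluations in dimension $d$, even if $\sigma_*=0$. The product is therefore necessary as soon as $d\ge\log\Gamma\log\log\Gamma$. In low dimension it can be replaced by a sum: $O(\kappa d\log(2d)\log(\kappa d)+d^2\log\Gamma+\sigma_*^2/\epsilon)$ evaluations suffice. Both conclusions extend, with a larger polynomial in $d$ and further logarithms in the upper bound, to the global form of the relaxed Polyak–Łojasiewicz condition introduced with inexact SARAH.

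## 1. Introduction

This paper concerns the problem
$$\min_{w\in\mathbb R^d}\ F(w)=\mathbb E[f(w;\xi)],\tag{1}$$
in which every realization $f(\cdot;\xi)$ is convex and $L$-smooth. The noise is controlled only at a minimizer $w_*$, by $\mathbb E\|\nabla f(w_*;\xi)\|^2\le\sigma_*^2$. Given $w_0$ with $\|\nabla F(w_0)\|^2\le\Gamma\epsilon$, we seek a point with $\|\nabla F\|^2\le\epsilon$.

Nguyen, Scheinberg and Takáč [1] adapted SARAH [2] to (1), as [4, 5] had done for SVRG [3]. They analyze the multiple-loop form of their method, iSARAH, in two cases. In the first, $F$ is $\mu$-strongly convex and $\kappa=L/\mu$. In the second,
$$F(w)-F(w_*)\le M\|\nabla F(w)\|^2+N,\tag{2}$$
and we put $\kappa=2LM$. Both bounds carry a factor $\log\Gamma$. Growing batches, as in [5], remove it from the terms of order $1/\epsilon$. What remains is $\kappa\log\Gamma$: each halving of the error costs another $\kappa$ gradients.

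If accuracy is measured in expectation, as in [1], one exponentially unlikely event forces this term even for $d=1$ (Proposition 1). That argument says nothing about a typical run. At a fixed confidence level the question is harder, since a method can search for a few informative samples and then reuse them.

The lower bounds we know do not answer it. Woodworth and Srebro [6] prove an $\Omega(\kappa)$ sample bound for interpolation problems and point out the gap to their upper bound. Jiang and Pananjady [7] match their instance-dependent lower bounds up to a logarithmic factor. The finite-sum bounds of [8, 9] contain the logarithm, but they do not control $\sigma_*$, so they do not separate it from $\sigma_*^2/\epsilon$. They also need dimension polynomial in $1/\epsilon$ or a restricted class of methods.

We show that the answer depends on the dimension. Tables 1 and 2 summarize the bounds, which hold for success probability $3/4$, $\kappa\ge6$ and $\Gamma\ge4$. For strongly convex problems with $\sigma_*=0$ and large $\kappa$, the complexity is $\kappa\min\{d,\log\Gamma\}$ up to factors of $\log 2d$.

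**Table 1.** Gradient evaluations (strongly convex).

| Result | Bound |
|---|---|
| iSARAH [1] | $O((\kappa+\sigma_*^2/\epsilon)\log\Gamma)$ |
| Growing batches (Lemma 2) | $O(\kappa\log\Gamma+\sigma_*^2/\epsilon)$ |
| **Theorem 1** | $O(\kappa d\log(2d)\log(\kappa d)+d^2\log\Gamma+\sigma_*^2/\epsilon)$ |
| **Theorem 3** | $\Omega(\kappa\min\{d/\log 2d,\log\Gamma\}+\log\Gamma+\sigma_*^2/\epsilon)$ |

**Table 2.** Gradient evaluations (condition (2) for all $w$), with $S=LN+\sigma_*^2$.

| Result | Bound |
|---|---|
| iSARAH [1] | $O((\kappa+S/\epsilon)\log\Gamma)$ |
| Growing batches (Lemma 2) | $O(\kappa\log\Gamma+S/\epsilon)$ |
| **Theorem 2** | $O(\kappa d^2\log^3(\kappa d)+d^2\log\Gamma+S/\epsilon)$ |
| **Theorem 3** | $\Omega(\kappa\min\{d/\log 2d,\log\Gamma\}+\log\Gamma+S/\epsilon)$ |

Our upper bounds combine the center-of-gravity method (see [10]) with Clarkson's reweighting for linear programming [11]. The adjustable reweighting factor is from [12]. Those algorithms work with exact constraints, whereas noisy realizations have no common minimizer.

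Our lower bound uses a chain whose links are revealed with small probability, as in [8, 13], and smoothing by infimal convolution, as in [14]. Its main new feature is that later links stay hidden although all realizations share a minimizer and their mean is strongly convex everywhere.

## 2. The Algorithm

We first run a localization procedure on a pool of samples $f_i=f(\cdot;\xi_i)$, $i=1,\dots,n$, and then start iSARAH from its output. The procedure shrinks a convex body $E$ by cuts. Only a small fraction of the pool may offer a useful cut, so it learns weights that favor those samples.

**Algorithm 1: LOCATE.** The inputs are the pool, a ball $E$ and a factor $\lambda\ge8$. Set $\omega_1=\dots=\omega_n=1$ and repeat:

1. Let $c$ be the centroid of $E$.
   - *Variant S, with parameter $s$.* Let $D=\operatorname{diam}E$. If $D\le10^6d^{11}ns/L$, output $c$. Otherwise set $\theta=2sD$ and select both ends of a diameter of $E$.
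   - *Variant N, with parameter $\theta$.* Select one uniformly random point of $E$.
2. For each selected point $w$, form the test point $x=(1-\frac1{2d})c+\frac1{2d}w$.
3. Call $i$ *useful* if, at some test point $x$,
$$\max_{v\in E}\langle\nabla f_i(x),v-x\rangle>2d\theta.\tag{3}$$
Search the set $V$ of useful indices by Algorithm 2. If $V$ is empty, output a test point.
4. With the index $i$ found and a test point satisfying (3), replace $E$ by $\{v\in E:\langle\nabla f_i(x),v-x\rangle\le\theta\}$.

**Algorithm 2: FIND.** Repeat:

1. Draw $i$ with probability proportional to $\omega_i$. If $i\in V$, return it.
2. Otherwise, with probability $1/n$, perform a *scan*. Test all $n$ indices. If $V$ holds at most a fraction $1/(2d\lambda)$ of the total weight, multiply the weights in $V$ by $\lambda$. Return an element of $V$, or report that there is none.

The weights persist between calls. One membership test costs at most two gradient evaluations.

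**Convergence criteria.** A method has access to independent samples $\xi_1,\xi_2,\dots$. In one evaluation it chooses any index $i$ and any $w\in\mathbb R^d$, and receives $\nabla f(w;\xi_i)$. It may randomize, it knows the problem parameters, and its other computations, such as centroids, are free. Its output must satisfy
$$\mathbb P(\|\nabla F(\hat w)\|^2\le\epsilon)\ge3/4.\tag{4}$$
The complexity of a class is the least number of evaluations with which some method achieves (4) on the whole class.

## 3. Complexity Analysis

### 3.1. Basic Assumptions

**Assumption 1.** Every $f(\cdot;\xi)$ is convex and $L$-smooth, and $\mathbb E\nabla f(w;\xi)=\nabla F(w)$. There is a minimizer $w_*$ of $F$ with $\mathbb E\|\nabla f(w_*;\xi)\|^2\le\sigma_*^2$. The starting point satisfies $\|\nabla F(w_0)\|^2\le\Gamma\epsilon$.

**Assumption 2.** $F$ is $\mu$-strongly convex.

**Assumption 3.** Inequality (2) holds for every $w$, with $M>0$ and $N\ge0$.

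The analysis in [1] needs (2) only at its own outer iterates. We use the global form so that the class does not depend on the method. Assumption 2 implies Assumption 3 with $M=1/(2\mu)$ and $N=0$, so the two definitions of $\kappa$ agree.

Write $Q_{\rm sc}$ for the complexity under Assumptions 1 and 2, and $Q_{\rm nsc}$ for that under Assumptions 1 and 3. Throughout, $\kappa\ge6$ and $\Gamma\ge4$. Logarithms are natural and implied constants are absolute. We use the notation
$$S=LN+\sigma_*^2,\qquad G=F-F(w_*),\qquad z_i=\nabla f_i(w_*),$$
$$g_i(w)=f_i(w)-f_i(w_*)-\langle z_i,w-w_*\rangle.$$
Each $g_i$ is convex, $L$-smooth and nonnegative, and $\mathbb Eg_i=G$.

### 3.2. Existing Results

We use four geometric facts. Let $E\subset\mathbb R^d$ be a convex body with centroid $c$.

- **(G1)** Every closed halfspace containing $c$ contains at least a fraction $1/e$ of the volume of $E$ [15].
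- **(G2)** The classical inclusion $c-E\subset d(E-c)$ holds. Also, a simplex of maximum volume in $E$ has volume at least $d^{-d}\operatorname{vol}E$.
- **(G3)** If a convex body $U$ is an intersection of finitely many convex bodies, then at most $2d$ of them have an intersection of diameter at most $(2d)^3\operatorname{diam}U$ [16].
- **(G4)** In the same setting, at most $2d$ of them have an intersection of volume at most $(Cd)^{2d}\operatorname{vol}U$, with $C$ absolute [17].

**Lemma 1** (Lemma 10 in [1], with a negative term dropped). *Under Assumption 1, one outer iteration of iSARAH from $w$, with step $\eta\le1/L$, inner length $m$ and batch size $b$, uses at most $b+2m$ evaluations. Its output $\tilde w$ satisfies*
$$\mathbb E\|\nabla F(\tilde w)\|^2\le\frac{2G(w)}{\eta(m+1)}+\frac{\eta L}{2-\eta L}\|\nabla F(w)\|^2+\frac{2}{2-\eta L}\cdot\frac{4LG(w)+2\sigma_*^2}{b}.$$

The next lemma applies the growing batches of [5] to this estimate.

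**Lemma 2.** *Let Assumptions 1 and 3 hold. From a point with $\|\nabla F\|^2\le A$, where $A\ge\epsilon$, iSARAH reaches $\|\nabla F\|^2\le\epsilon$ with probability at least $19/20$ in $O(\kappa\log(2A/\epsilon)+S/\epsilon)$ evaluations.*

*Proof.* Take $\eta=1/(4L)$ and $m+1=b\ge65\kappa$. Lemma 1 and (2) give
$$\mathbb E\|\nabla F(\tilde w)\|^2\le\tfrac17\|\nabla F(w)\|^2+\frac{13LG(w)+3\sigma_*^2}b\le\tfrac14\|\nabla F(w)\|^2+\frac{13S}b.$$
Let $A_j=2^{-j}A$, and use $b=\lceil65\kappa+26S/A_j\rceil$ in iteration $j$. By induction, the expected squared gradient after iteration $j$ is at most $A_j$. Stop when $A_j\le\epsilon/20$, apply Markov's inequality, and sum the costs. ∎

### 3.3. Properties of the Localization Procedure

The first lemma shows that a useful index reduces the volume. For any other index, the gradient has a small inner product with $x-y$ for every $y\in E$.

**Lemma 3.** *Let $x$ be a test point and $g=\nabla f_i(x)$. If (3) holds, the cut leaves at most $11/12$ of the volume of $E$. If (3) fails, then $f_i(x)-f_i(y)\le8d^2\theta$ for all $y\in E$.*

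*Proof.* Write $h=1/(2d)$ and $x=(1-h)c+hw$. Suppose that (3) holds, with maximizer $v$. Let $E_+=\{y\in E:\langle g,y-c\rangle\ge0\}$. The set
$$(1-h)\big((1-h)E_++hw\big)+hv$$
lies in $E$, and $\langle g,\cdot-x\rangle>\theta$ on it. By (G1), its volume is at least $(1-h)^{2d}e^{-1}\operatorname{vol}E\ge\frac1{12}\operatorname{vol}E$.

Suppose that (3) fails. For $v\in E$ we have $(1-h)v+hw\in E$, so $\langle g,v-c\rangle\le2d\theta/(1-h)\le4d\theta$. Hence $\langle g,x-c\rangle\le2\theta$, and (G2) gives $\langle g,c-y\rangle\le4d^2\theta$. By convexity, $f_i(x)-f_i(y)\le\langle g,x-y\rangle\le8d^2\theta$. ∎

The second lemma is Clarkson's potential argument. It keeps the pool size from multiplying the number of cuts.

**Lemma 4.** *Fix $B\subset\{1,\dots,n\}$ with $|B|\le2d$. Suppose that FIND is called at most $T$ times, on adaptively chosen sets, and let $Y$ be the number of these sets that miss $B$. The expected number of membership tests is at most*
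$$(1+4d\lambda)T+4n\Big(\frac{2d\log n}{\log\lambda}+\mathbb EY\Big).$$

*Proof.* Condition on the state before a call, and let $m$ be its expected number of failed draws. The call scans with probability $m/n$, so its expected cost is at most $1+2m$.

Say that the call is *light* if $V$ has relative weight at most $1/(2d\lambda)$. For every other call, $m\le2d\lambda$. The total expected cost is thus at most $(1+4d\lambda)T$ plus $2n$ times the expected number of light scans.

Let $X$ count the light scans with $V\cap B\ne\emptyset$. There are at most $X+Y$ light scans, and each multiplies the total weight by at most $1+1/(2d)$. If $X>0$, some element of $B$ is promoted at least $X/(2d)$ times. Hence
$$\lambda^{X/(2d)}\le ne^{(X+Y)/(2d)}.$$
Since $\log\lambda\ge2$, we get $X\le4d\log n/\log\lambda+Y$, and the bound follows. ∎

### 3.4. Upper Bounds

#### 3.4.1. Strongly Convex Case

We need a small pool that confines $w_*$. For quadratics, the matrix Chernoff bound [18] gives one of size $O(\kappa\log2d)$. For general losses, the covering argument of [19] uses $\tilde\Omega(\kappa d)$ samples. We can afford to lose a polynomial in $d$ in the growth constant, and then $O(\kappa\log 2d)$ samples suffice.

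**Lemma 5.** *Let Assumptions 1 and 2 hold, and fix $r>0$. With probability at least $1-8d^2e^{-n/\kappa}$,*
$$\sum_{i=1}^ng_i(u)\ge\frac{Lr}{8d}\|u-w_*\|\qquad\text{whenever }\|u-w_*\|\ge r.$$

*Proof.* Translate so that $w_*=0$, and let $T_i(x)=x-\nabla g_i(x)/L$. Smoothness and convexity give
$$\langle\nabla g_i(x),x\rangle\ge g_i(x)+\tfrac1{2L}\|\nabla g_i(x)\|^2,\qquad\|\nabla g_i(x)\|^2\le2Lg_i(x).$$
Expanding squares, we obtain
$$\|T_i(x)\|^2\le\|x\|^2-\tfrac2Lg_i(x),\qquad\|T_i(x)-u\|^2\le\|x-u\|^2+\tfrac2Lg_i(u).$$
Let $\Phi=T_n\circ\dots\circ T_1$. Since $G(x)\ge\frac\mu2\|x\|^2$, the first inequality gives $\mathbb E\|\Phi(x)\|^2\le e^{-n/\kappa}\|x\|^2$ for fixed $x$. The second gives, for all $x$ and $u$,
$$\frac1L\sum_ig_i(u)\ge\langle x-\Phi(x),u\rangle-\tfrac12\|x\|^2.\tag{5}$$

Put $\rho=r/(2\sqrt d)$, and consider the $2d$ signed coordinate vectors $x$ of length $\rho$. By Markov's inequality, with the stated probability they all satisfy $\|\Phi(x)\|\le\rho/(2\sqrt d)$. For any $u$, one of them has $\langle x,u\rangle\ge\rho\|u\|/\sqrt d$. The right side of (5) is then at least $r\|u\|/(4d)-r^2/(8d)$, which proves the claim. ∎

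**Theorem 1.** *Under Assumptions 1 and 2,*
$$Q_{\rm sc}=O\big(\kappa d\log(2d)\log(\kappa d)+d^2\log\Gamma+\sigma_*^2/\epsilon\big).$$
*If $\sigma_*=0$ and $\kappa\ge d^2\log^2(\kappa d\Gamma)$, then $Q_{\rm sc}=O(\kappa d\log2d)$.*

*Proof.* Set
$$n=\lceil\kappa\log(160d^2)\rceil,\qquad s=\max\Big\{\sigma_*\sqrt{20n},\ \frac{\sqrt\epsilon}{10^6d^{11}n}\Big\},\qquad r=\frac{10^4d^7ns}L.$$
Run Variant S from the ball of radius $\sqrt{\Gamma\epsilon}/\mu+s/L$ about $w_0$. With probability at least $9/10$, the conclusion of Lemma 5 holds and $\max_i\|z_i\|\le s$. Fix such a pool.

*The number of cuts.* The ball of radius $s/(2L)$ about $w_*$ lies in the initial body. Suppose that it lies in the current body and that a cut is made. Then $D\ge s/L$, and every $v$ in this ball satisfies
$$\langle\nabla f_i(x),v-x\rangle\le f_i(w_*)-f_i(x)+(s+LD)\frac s{2L}\le2sD=\theta.$$
So the ball survives every cut. By Lemma 3, there are $T=O(d\log(\kappa d\Gamma))$ iterations.

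*A small set that always contains a useful index.* Put $t=Lr^2/(8dn)$ and $r_1=17d^3r$. Consider the bodies
$$C_i=\{u:g_i(u)\le t,\ \|u-w_*\|\le r_1\}.$$
By Lemma 5 their intersection has diameter at most $2r$. By (G3), there is a set $B$ of at most $2d$ indices whose bodies have an intersection of diameter at most $16d^3r<r_1$. That intersection contains $w_*$, so $\max_{i\in B}g_i(u)>t$ when $\|u-w_*\|=r_1$. Convexity now gives
$$\max_{i\in B}g_i(u)>\frac t{r_1}\|u-w_*\|\ge68d^3s\|u-w_*\|\qquad\text{if }\|u-w_*\|\ge r_1.$$

The two test points are $D/(2d)$ apart. While the procedure runs, one of them therefore satisfies $\|x-w_*\|\ge D/(4d)\ge r_1$. For some $i\in B$,
$$f_i(x)-f_i(w_*)>17d^2sD-sD\ge8d^2\theta.$$
By Lemma 3 this index is useful. Lemma 4 applies with $Y=0$ and bounds the expected cost by
$$O\Big(\lambda d^2\log(\kappa d\Gamma)+nd\,\frac{\log n}{\log\lambda}\Big).\tag{6}$$
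Stopping at twenty times this bound adds at most $1/20$ to the failure probability. The output satisfies $\|\nabla F\|\le LD\le10^6d^{11}ns$.

*The two bounds.* If $\sigma_*=0$, the output already has $\|\nabla F\|\le\sqrt\epsilon$. With $\lambda=8\sqrt n$ and $\kappa\ge d^2\log^2(\kappa d\Gamma)$, the cost (6) is $O(nd)$. This proves the second bound.

For the first bound we may assume $d\le\kappa$, because otherwise Lemma 2 alone suffices. Take $\lambda=8$, and apply Lemma 2 to the output with $A=(\kappa d)^{O(1)}(\epsilon+\sigma_*^2)$. Since
$$\kappa\log(1+x)\le\kappa\log\kappa+1+x\qquad(x\ge0),\tag{7}$$
this last stage costs $O(\kappa\log(\kappa d)+\sigma_*^2/\epsilon)$. Adding (6) gives the claim. The total failure probability is at most $1/5$. ∎

#### 3.4.2. Non-Strongly Convex Case

Under Assumption 3 the set of good points may be very large, so we cannot wait for the diameter of $E$ to become small. We argue with volumes instead. The first part of the next lemma is the usual gradient-flow argument for the Polyak–Łojasiewicz condition [20].

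**Lemma 6.** *Let Assumptions 1 and 3 hold. For every $x$ there is a point $y$ with $G(y)\le2N$ and $\|x-y\|^2\le8MG(x)$. If $G(x)>16N$, then*
$$\mathbb P\big(g_i(x)>G(x)/2\big)\ge\frac1{16\kappa}.$$

*Proof.* Follow the gradient flow from $x$ while $G>2N$. There $\|\nabla F\|^2\ge G/(2M)$, so $G$ decays exponentially in time, and $\sqrt G$ falls by at least $1/\sqrt{8M}$ per unit length. The endpoint or limit of the flow is the required $y$.

Every nonnegative $L$-smooth function $g$ satisfies
$$g(x)\le2g(y)+L\|x-y\|^2.\tag{8}$$
Thus $g_i(x)\le2g_i(y)+4\kappa G(x)$. If $\pi$ is the probability in question, taking expectations gives $G(x)\le G(x)/2+4N+4\kappa\pi G(x)$. ∎

**Theorem 2.** *Under Assumptions 1 and 3,*
$$Q_{\rm nsc}=O\big(\kappa d^2\log^3(\kappa d)+d^2\log\Gamma+S/\epsilon\big).$$

*Proof.* With a sufficiently large absolute constant $C$, set
$$\nu=\epsilon+S,\quad P=\lceil\log_2\log_2\Gamma\rceil,\quad n=\lceil C\kappa d\log(\kappa dP)\rceil,\quad H=3960Pnd^3,$$
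$$R_*=32HM\sqrt\nu,\qquad R_j=\Gamma^{2^{-j}}R_*.$$
We run phases $j=0,\dots,P-1$, each with a fresh pool. Phase $j$ starts from a point $w_j$ with
$$G(w_j)\le R_j^2/(32M).\tag{9}$$
This holds for $j=0$, since $G(w_0)\le M\Gamma\nu$.

Fix a phase. Let $\Omega$ be the ball of radius $R_j$ about $w_j$, and put $t=\sqrt\nu R_j$. Run Variant N from $\Omega$ with $\theta=220Pndt$ and $\lambda=8$. Define
$$K=\Omega\cap\{G\le t\},\qquad K'=\Omega\cap\{G\le Ht\}.$$
Since $Ht=R_{j+1}^2/(32M)$, an output in $K'$ satisfies (9) for the next phase.

*A simplex survives all cuts.* By Lemma 6 and (9), some $y$ within $R_j/2$ of $w_j$ has $G(y)\le2N\le t/2$. By (8), $K$ contains the ball of radius $\sqrt\nu/L$ about $y$. By convexity, $K'\subset y+2H(K-y)$. Let $\Sigma$ be a simplex of maximum volume in $K$. Then (G2) gives $\operatorname{vol}K'\le(2Hd)^d\operatorname{vol}\Sigma$.

Apply Markov's inequality to the sum of all $g_i$ over the vertices of $\Sigma$, and to $\sum_i\|z_i\|^2$. Except with probability $2/(100P)$,
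$$g_i(v)+2R_j\|z_i\|\le\theta\qquad\text{for all }i\text{ and all }v\in\Sigma.\tag{10}$$
In that case $\langle\nabla f_i(x),v-x\rangle\le f_i(v)-f_i(x)\le\theta$ for $x\in\Omega$ and $v\in\Sigma$. So $\Sigma\subset E$ throughout, and by Lemma 3 the phase has
$$T_j=O\big(d\,2^{-j}\log\Gamma+d\log(\kappa H)\big)$$
iterations. Also by Lemma 3 and (10), if $i$ is not useful then the test point lies in
$$C_i=\Omega\cap\{g_i\le9d^2\theta\}.$$
In particular, the output lies in $U=\bigcap_iC_i$, which contains $\Sigma$.

*Almost all of $U$ lies in $K'$.* Fix $v_0\in\Sigma$, and let $Z=v_0+5(K'-K')$. By (G2), $\operatorname{vol}Z\le(20Hd^2)^d\operatorname{vol}\Sigma$. Since $Ht=18d^2\theta$, Lemma 6 shows that each fixed $x\notin K'$ lies in $U$ with probability at most $e^{-n/(16\kappa)}$. Integrate over $Z$ and use Markov's inequality. By the choice of $n$, except with probability $1/(100P)$,
$$\operatorname{vol}\big((U\cap Z)\setminus K'\big)\le\frac{(2d)^{-d}}{1200P}\operatorname{vol}\Sigma.\tag{11}$$

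Together, (10) and (11) imply $U\subset Z$. Otherwise $U$ contains a point $x$ on the boundary of $Z$. In the norm with unit ball $K'-K'$, all points of $(x+\Sigma)/2$ are at distance between 2 and 3 from $v_0$. They therefore lie in $(U\cap Z)\setminus K'$. Their volume is $2^{-d}\operatorname{vol}\Sigma$, contradicting (11).

*Correctness and cost of a phase.* Fix a pool satisfying (10) and (11). Given the past, the test point is uniform on a set of volume $(2d)^{-d}\operatorname{vol}E$. The volume of $E$ shrinks by a factor $11/12$ or less at each cut and stays above $\operatorname{vol}\Sigma$. So the expected number of test points in a fixed set $A$ is at most
$$\sum_{k\ge0}\min\Big\{1,\ \Big(\frac{11}{12}\Big)^k\frac{(2d)^d\operatorname{vol}A}{\operatorname{vol}\Sigma}\Big\}.\tag{12}$$
With $A=U\setminus K'$, this shows that the output misses $K'$ with probability at most $1/(100P)$.

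Next, choose $B$ by applying (G4) to the bodies $C_i$, and take $A=\bigcap_{i\in B}C_i$. If no index in $B$ is useful, the test point lies in $A$. Since $U\subset Z$, (12) gives $\mathbb EY=O(d\log H)$. By Lemma 4, the expected cost of the phase is
$$O\big(d^22^{-j}\log\Gamma+\kappa d^2\log^2(\kappa dP)\big).$$

*Total cost.* All phases succeed with probability at least $0.96$. The expected cost up to the first failure is $O(d^2\log\Gamma+\kappa d^2P\log^2(\kappa dP))$, and we stop at twenty times this bound. On success,
$$\|\nabla F(w_P)\|^2\le2LG(w_P)\le128\kappa H^2\nu.$$
By Lemma 2 and (7), another $O(\kappa\log(\kappa H)+S/\epsilon)$ evaluations finish the task. The total failure probability is at most $0.14$.

Finally, if $2^P\le(\kappa d)^2$, then $P\log^2(\kappa dP)=O(\log^3(\kappa d))$. Otherwise $\kappa P\log^2(\kappa dP)=O(2^{P/2}P^3)=O(\log\Gamma)$. The theorem follows in both cases. ∎

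### 3.5. Lower Bounds

All examples start at $w_0=0$. An example extends to higher dimension by adding $\frac L2\|\cdot\|^2$ in the new coordinates.

#### 3.5.1. One-Dimensional Examples

These arguments are standard (compare [6, 10, 21]). We include them to check that the examples belong to our classes.

**Proposition 1.** *In every dimension,*
$$Q_{\rm sc}=\Omega(\kappa+\log\Gamma+\sigma_*^2/\epsilon),\qquad Q_{\rm nsc}=\Omega(\kappa+\log\Gamma+S/\epsilon).$$
*Guaranteeing $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$ requires $\Omega(\kappa\log\Gamma)$ evaluations in both classes.*

*Proof.* *The term $\kappa$.* Let $f=\frac L2\chi(w-w_*)^2$, where $\chi\sim\mathrm{Bernoulli}(1/\kappa)$ and $w_*=\pm\sqrt{\Gamma\epsilon}/\mu$ has a random sign. The two sets of acceptable outputs are disjoint. With probability at least $(1-1/\kappa)^q$, a method making $q$ evaluations meets only zero functions and learns nothing about the sign. For $q\le\kappa/4$ it succeeds with probability at most $5/8$. For every $q$, its expected squared gradient is at least $(1-1/\kappa)^q\Gamma\epsilon$, which gives the last assertion.

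*The term $LN/\epsilon$.* We may assume $p=32\epsilon/(LN)\le1$. With $\chi\sim\mathrm{Bernoulli}(p)$, $a=4\sqrt\epsilon/(pL)$ and $w_*=\pm a$, let
$$f=\tfrac L4\big[\chi(w-w_*)^2+(|w|-a)_+^2\big].$$
Then $|F'(0)|^2=4\epsilon$, and acceptable outputs lie within $a/2$ of $w_*$. Assumption 3 holds because $LM\ge3$ and
$$G(w)\le2pLa^2+\tfrac34L(|w|-a)_+^2\le N+\tfrac3L|F'(w)|^2.$$
As before, $\Omega(1/p)$ evaluations are needed.

*The term $\sigma_*^2/\epsilon$.* Let $f=\frac L2w^2-zw$ with $z\sim\mathcal N(\pm2\sqrt\epsilon,\sigma_*^2)$. Success identifies the sign. Each sample contributes Kullback–Leibler divergence $8\epsilon/\sigma_*^2$, so Pinsker's inequality gives the bound.

*The term $\log\Gamma$.* We may assume $\Gamma>64$. Let $J$ be the largest integer with $8^J<\sqrt\Gamma$. Define intervals $I_j=[c_j-r_j,c_j+r_j]$ by
$$r_j=8^{-j}\frac{\sqrt{\Gamma\epsilon}}{2\mu},\qquad c_0=0,\qquad c_{j+1}=c_j\pm r_j/4,$$
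with independent random signs. Take $f=F$, where $F'$ interpolates linearly between the values $F'(c_j\pm r_j)=\pm2\mu r_j$, $0\le j\le J$, and has slope $2\mu$ outside $I_0$. All slopes lie in $[\mu,3\mu]$, and acceptable outputs lie in $I_J$.

The first $j$ signs determine $F'$ outside $I_j$. The two candidates for $I_{j+1}$ are disjoint, so a query can be answered by revealing at most two new signs in expectation. After at most $J/8$ queries, all signs have been revealed with probability at most $1/4$. The success probability is then at most $5/8$. ∎

#### 3.5.2. A Hidden Chain

We now construct $J$ links, each of which needs its own search through about $\kappa$ samples.

Fix a set $\mathcal C=-\mathcal C$ of $24J^2$ unit vectors in $\mathbb R^k$ in which distinct vectors have inner product at most $1/8$. Normalized random sign vectors give such a set with $k=O(\log2J)$. Distinct elements are at distance at least 1. Let $\mathcal P=\operatorname{conv}\mathcal C$.

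Suppose that $\|y\|\le1$ and that $m\ge1$ elements $u$ satisfy $\langle u,y\rangle>1/2$. Their sum shows that $m^2/4<m+m(m-1)/8$, so $m\le6$. Thus, for uniform $u\in\mathcal C$,
$$\mathbb P(\langle u,y\rangle>1/2)\le\frac1{4J^2}.\tag{13}$$

The following function supplies curvature near every vertex of $r\mathcal P$ without singling out any of them. Let $\mathcal K\subset\mathbb R^{1+k}$ be the convex cone generated by the vectors $(1,u)$, $u\in\mathcal C$, and put
$$\Psi_r(a,y)=a^2+\operatorname{dist}\big((r-a,y),\mathcal K\big)^2.$$

**Lemma 7.** *The function $\Psi_r$ is convex, continuously differentiable and nondecreasing in $a\ge0$. For $y\in r\mathcal P$ and $a\ge0$,*
$$\Psi_r(0,y)=0,\qquad\|\nabla_y\Psi_r\|\le2a,\qquad\partial_a\Psi_r\le4a.$$
*For each $u\in\mathcal C$, the function $\Psi_r(a,y)-\frac13\|y-ru\|^2$ is convex on $\{\|y-ru\|\le a/5\}$.*

*Proof.* Monotonicity follows from $(1,0)\in\mathcal K$. If $y\in r\mathcal P$, then $(r,y)\in\mathcal K$. The distance is then at most $a$, which gives the three displayed claims.

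For the last claim, write $e=y-ru$, $\alpha=\langle e,u\rangle$ and $\tau=r+(\alpha-a)/2$. Then
$$(r-a,y)=\tau(1,u)+\zeta,\qquad\zeta=\Big(-\frac{a+\alpha}2,\ e+\frac{a-\alpha}2u\Big)\perp(1,u).$$
If $\|e\|\le a/5$, then every $u'\in\mathcal C$ satisfies
$$\langle\zeta,(1,u')\rangle=\langle e,u'-u\rangle-\frac{a-\alpha}4\|u'-u\|^2\le0.$$
Also $\langle(1,u),(1,u')\rangle\ge0$. So the projection of $(r-a,y)$ on $\mathcal K$ is $\tau_+(1,u)$. Substitution gives
$$\Psi_r-\tfrac13\|e\|^2=\tfrac16(3a+\alpha)^2+\tfrac23\|e-\alpha u\|^2+2(-\tau)_+^2,$$
which is convex. ∎

**The instance.** Write $y=(y_1,\dots,y_J)$ with $y_j\in\mathbb R^k$. Choose $u_1,\dots,u_J\in\mathcal C$, and set
$$r_j=16^{-j},\qquad W=\prod_jr_j\mathcal P,\qquad w_*=(r_1u_1,\dots,r_Ju_J).$$
Define the depths and the link violations by
$$\delta_0=0,\qquad\delta_j(y)=r_j-\langle u_j,y_j\rangle,\qquad v_j=\big(\delta_j-\tfrac14\delta_{j-1}\big)_+.$$
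For $y\in W$,
$$\|y_\ell-r_\ell u_\ell\|\le2\delta_\ell(y)\le2\sum_{i\le\ell}4^{i-\ell}v_i(y).\tag{14}$$
The first inequality holds at the vertices, because $\|u-u'\|\le\|u-u'\|^2$ on $\mathcal C$, and extends by convexity. The second follows by iterating $\delta_j\le v_j+\delta_{j-1}/4$.

A sample is a vector $\chi$ of $J$ independent $\mathrm{Bernoulli}(p)$ bits, where $p\le1/2$. We put $\chi_{J+1}=0$. With $\eta_0=1/20000$, define
$$\beta_\ell(y)=\max_{i\le\ell}2^{i-\ell}\chi_iv_i(y),\qquad\varphi_\chi(y)=\eta_0\sum_{\ell=1}^J\Psi_{r_\ell}\big(40\beta_\ell(y),y_\ell\big),$$
$$f(x;\chi)=\min_{y\in W}\Big\{\varphi_\chi(y)+\tfrac12\|x-y\|^2\Big\}.\tag{15}$$
By Lemma 7, $\varphi_\chi$ is convex. So $f(\cdot;\chi)$ is a Moreau envelope: it is convex and 1-smooth, and its gradient is $x-y$, where $y$ is the minimizer in (15). It is nonnegative and vanishes at $w_*$, so $\sigma_*=0$.

At the origin $v_j=0$ for $j\ge2$. Hence $\nabla f(0;\chi)=0$ unless $\chi_1=1$, and $\|\nabla F(0)\|\le p\|w_*\|\le p$.

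**Lemma 8.** *The mean of the functions (15) is $(p/120000)$-strongly convex.*

*Proof.* Fix $x$, and let $\bar y$ be its projection on $W$. For each $\ell$ let
$$V_\ell=\max_{i\le\ell}2^{i-\ell}v_i(\bar y),$$
and let $i_\ell$ attain the maximum. These do not depend on $\chi$. Call $\ell$ *good* if $\chi_{i_\ell}=1$ and $\chi_{\ell+1}=0$. This has probability at least $p/2$. We show that $f(\cdot;\chi)$ has curvature in all good blocks.

*Displacement of the minimizer.* The minimizer $y$ in (15) is the projection of $x-s$ on $W$ for some $s\in\partial\varphi_\chi(y)$. Since $W$ is a product, $\|y_m-\bar y_m\|\le\|s_m\|$.

Block $m$ enters $\varphi_\chi$ directly through the $m$-th summand. It also enters through $v_m$ and $v_{m+1}$, which are respectively 1-Lipschitz and $\frac14$-Lipschitz in $y_m$. Link $i$ contributes to the subgradient of summand $\ell$ only if it attains the maximum in $\beta_\ell$. By Lemma 7, its coefficient is then at most $4\cdot40^2\,4^{i-\ell}\chi_iv_i(y)$. Summing over $\ell\ge i$ gives
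$$\|s_m\|\le\eta_0\Big[80\beta_m(y)+\frac{25600}3\Big(\chi_mv_m(y)+\tfrac14\chi_{m+1}v_{m+1}(y)\Big)\Big].$$

Suppose that $\chi_{\ell+1}=0$, and write $\beta=\beta_\ell(y)$. For $m\le\ell$, both $\beta_m(y)$ and $\chi_mv_m(y)$ are at most $2^{\ell-m}\beta$, and $\chi_{m+1}v_{m+1}(y)\le2^{\ell-m-1}\beta$. Since $9680\eta_0\le1/2$,
$$\|y_m-\bar y_m\|\le\tfrac12\,2^{\ell-m}\beta,\qquad|v_m(y)-v_m(\bar y)|\le\tfrac34\,2^{\ell-m}\beta\qquad(m\le\ell).\tag{16}$$
It follows that $\beta\le V_\ell+\frac34\beta$, so $\beta\le4V_\ell$. If $\ell$ is good, it also follows that $V_\ell\le\frac74\beta$.

*Good blocks with $V_\ell>0$.* Here $\beta>0$. By (14) and (16),
$$\|y_\ell-r_\ell u_\ell\|\le4V_\ell+\beta/2\le7.5\beta<\tfrac15\cdot40\beta.$$
Near $y$, the function $\beta_\ell$ is a maximum of affine functions that equal $\beta$ at $y$. By monotonicity, the $\ell$-th summand is the maximum of the corresponding compositions with $\Psi_{r_\ell}$. Lemma 7 applies to each of them. So the $\ell$-th summand of $\varphi_\chi$ remains convex near $y$ after subtracting $\frac{\eta_0}3$ times the squared norm of block $\ell$.

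*Good blocks with $V_\ell=0$.* By (14), $V_\ell=0$ exactly when $\bar y_m=r_mu_m$ for all $m\le\ell$. The set of such $x$ is convex, so its boundary has measure zero. In its interior, $\beta\le4V_\ell$ and (16) show that $y_\ell=r_\ell u_\ell$ is locally constant.

*Curvature.* Take $x$ outside these boundaries, and move it by a small vector $\Delta x$. Let $\Delta y$ and $\Delta g$ be the changes in the minimizer and the gradient, so that $\Delta x=\Delta y+\Delta g$. The gradient is a subgradient at $y$ of $\varphi_\chi$ restricted to $W$. The two cases above therefore give
$$\langle\Delta g,\Delta x\rangle=\|\Delta g\|^2+\langle\Delta g,\Delta y\rangle\ge\|\Delta g\|^2+\frac{2\eta_0}3\sum_{\ell\text{ good}}\|\Delta y_\ell\|^2\ge\frac{\eta_0}3\sum_{\ell\text{ good}}\|\Delta x_\ell\|^2.$$
Averaging over the finitely many values of $\chi$ shows that $\nabla^2F\succeq(p\eta_0/6)I$ almost everywhere. Since $\nabla F$ is Lipschitz, the lemma follows. ∎

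**Lemma 9.** *Let $u_1,\dots,u_J$ be independent and uniform in $\mathcal C$. A method making $q\le J/(16p)$ evaluations outputs a point at distance less than $r_J/2$ from $w_*$ with probability below $1/2$.*

*Proof.* We compare the true oracle with a simulated one. The simulation keeps a counter $j$, initially zero, and has read exactly $u_1,\dots,u_j$.

Suppose that a sample $\chi$ is queried at $x$. While $\chi_{j+1}=1$, the simulation increases $j$ and reads the next vector. It then reads $\chi_1,\dots,\chi_j$ and answers using (15) with all later bits set to zero. This answer depends only on what has been read.

*The counter advances slowly.* Since $j$ never decreases, the inspected bit $\chi_{j+1}$ is either unread or known to be zero. If $j_q$ is the final counter, there are at most $q+j_q$ inspections. Thus $\mathbb Ej_q\le p(q+\mathbb Ej_q)$, and
$$\mathbb P(j_q=J)\le2pq/J\le1/8.$$
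If $j_q<J$, then $u_J$ is still uniform given the output. The output is then close enough with probability at most $1/|\mathcal C|\le1/24$.

*The simulated answers are usually correct.* Let $y\in W$ be the minimizer used for a simulated answer. Restoring the later bits can only increase $\varphi_\chi$. If $\chi_iv_i(y)=0$ for all $i>j$, the value at $y$ is unchanged. Then $y$ is also the true minimizer, and the answer is correct.

We know that $\chi_{j+1}=0$. For $j<m<J$ we have $\delta_{m+1}(y)\le2r_{m+1}=r_m/8$. So $v_{m+1}(y)>0$ requires $\langle u_m,y_m\rangle>r_m/2$. Neither $u_m$ nor $\chi_{m+1}$ has been read. By (13), the conditional probability that $\chi_{m+1}v_{m+1}(y)>0$ is at most $p/(4J^2)$.

Summing over $m$ and over the queries, the two oracles disagree with probability at most $qp/(4J)\le1/64$. The total is $\frac18+\frac1{24}+\frac1{64}<\frac12$. ∎

**Theorem 3.** *For all $d\ge1$, $\kappa\ge6$ and $\Gamma\ge4$,*
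$$Q_{\rm sc}=\Omega\Big(\kappa\min\Big\{\frac d{\log2d},\log\Gamma\Big\}+\log\Gamma+\frac{\sigma_*^2}\epsilon\Big).$$
*The same bound holds for $Q_{\rm nsc}$ with $S$ in place of $\sigma_*^2$.*

*Proof.* By Proposition 1 only the first term remains, and it suffices to treat the strongly convex class. That proposition also covers the cases where $\kappa$ or the minimum is bounded by an absolute constant.

We may therefore assume $p=120000/\kappa\le1/2$, and choose an integer $J\ge1$ with
$$J=\Omega(\min\{d/\log2d,\log\Gamma\}),\qquad Jk\le d,\qquad240000\cdot16^J<\sqrt\Gamma.$$
By rescaling arguments and values, we may take $L=1$ and $\Gamma\epsilon=p^2$. The instance (15) then satisfies Assumptions 1 and 2, by Lemma 8. An acceptable output satisfies
$$\|\hat w-w_*\|\le\kappa\sqrt\epsilon=120000/\sqrt\Gamma<r_J/2.$$
By Lemma 9, finding one takes more than $J/(16p)=\Omega(\kappa J)$ evaluations. ∎

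Combining Lemma 2 with Theorems 1–3 gives the following total complexities.

**Corollary 1.** *Let $\kappa\ge6$ and $\Gamma\ge4$.*

1. *If $d\ge\log\Gamma\log\log\Gamma$, then*
$$Q_{\rm sc}=\Theta(\kappa\log\Gamma+\sigma_*^2/\epsilon),\qquad Q_{\rm nsc}=\Theta(\kappa\log\Gamma+S/\epsilon).$$
*Both are attained by iSARAH with growing batches.*
2. *For fixed $d$, the complexities have order $\kappa+\log\Gamma+\sigma_*^2/\epsilon$ and $\kappa+\log\Gamma+S/\epsilon$, up to factors $\log\kappa$ and $\log^3\kappa$, respectively, on the first term.*
3. *If $\sigma_*=0$ and $\kappa\ge d^2\log^2(\kappa d\Gamma)$, then, for absolute constants $c,C>0$,*
$$c\,\kappa\min\{d/\log2d,\log\Gamma\}\le Q_{\rm sc}\le C\kappa\min\{d\log2d,\log\Gamma\}.$$

## 4. Conclusion

We have bounded how far the multiple-loop results for iSARAH can be improved at a fixed confidence level, under strong convexity and under the global form of (2). Once $d\ge\log\Gamma\log\log\Gamma$, growing batches make iSARAH optimal up to a constant, even among methods that revisit samples without limit. In low dimension the costs of conditioning and of accuracy add rather than multiply.

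Three gaps remain. The factor $d^2$ in front of $\log\Gamma$ may not be optimal. Under (2), the coefficient of $\kappa$ in low dimension is located only between $d$ and $d^2$, up to logarithms. The logarithmic factors on that coefficient are also not settled. We make no claim about the arithmetic cost of the localization procedure.
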